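# Compressed distributed adaptive filters without an error floor under a sparse cooperative information condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network is to track an $s$-sparse signal in $\mathbb R^m$ while each sensor sends only $d\ll m$ numbers per step. The error bound of Xie and Guo (2020) for this problem contains a compression term that persists without noise or drift. We show that this term exceeds the size of the signal, and that no estimator can remove it under their hypotheses. We then give a compressed consensus filter with $d=O(s\log(m/s)+p)$ whose limiting $L_p$ error is $O(\sqrt\mu+\gamma/\sqrt\mu)$, where $\mu$ is a small step size and $\gamma$ is the drift rate. It needs a connected graph, weakly dependent noise and drift, periodically redrawn Gaussian measurement matrices, and joint excitation of the $2s$-sparse directions. The regressors may be dependent and nonstationary. For bounded $\phi$-mixing regressors and independent Gaussian noise, this excitation is necessary for every estimator, and the resulting order $\sqrt\gamma$ is optimal. The decoder of this filter is combinatorial. A second filter, with $O(d)$ adaptive variables and a closed-form decoder, attains the same order when the sparsity level in the excitation condition and in $d$ is enlarged by a condition number.

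## 1. Introduction

Distributed adaptive filters let a network track a drifting parameter through exchanges between neighbours. Building on Guo (1994), Xie and Guo (2018a, 2018b) established the stability of consensus least mean squares (LMS) filters under a cooperative information condition. This condition allows dependent and nonstationary regressors, but the sensors must jointly excite all $m$ directions.

If the parameter has only $s\ll m$ nonzero entries, one hopes to need less excitation and less communication. One line of work adds a penalty or a thresholding step to the filter (Chen, Gu, & Hero, 2009; Di Lorenzo & Sayed, 2013; Chouvardas et al., 2015). Recently, Yang and Sun (2026) analysed online hard thresholding under sparse eigenvalue conditions, for independent data and a constant parameter, with $O(m^2)$ storage.

A second line uses compressive sensing and runs the filter on compressed regressors $\psi=M\varphi\in\mathbb R^d$ (Xu, de Lamare, & Poor, 2015). It has been extended to Kalman filtering under conditions on the compressed data (Li, Gan, Xie, & Lü, 2024; Li, Gan, Gu, & Lü, 2024). Gan, Chen, and Wang (2026) compress the messages instead. Their bound vanishes with the noise and drift, but it again requires excitation in all $m$ directions.

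The closest work is Xie and Guo (2020). They estimate the compressed signal $M\theta_k$ by a consensus normalized LMS filter and then reconstruct $\theta_k$. Under a compressed information condition, their Theorem 2 bounds the compressed $L_p$ error by an exponentially decaying term plus

$$
c_1\sqrt\mu+c_2\frac{\gamma}{\sqrt\mu}+c_3\frac{\delta_{4s}}{1-\delta_{4s}},\tag{1}
$$

where $\delta_{4s}$ is a restricted isometry constant of $M$. Their Theorem 4 deduces a bound in probability for the signal itself. The last term of (1) comes from replacing $\varphi^T\theta$ by $(M\varphi)^T(M\theta)$. Section 4 shows that, whenever $d<m$, it is at least three times the size of the signal.

In this paper we remove that term and identify the information condition that its removal requires. We assume a connected graph, weakly dependent noise and drift, periodically redrawn Gaussian measurement matrices, and a small step size.

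- Theorem 1 gives (1) with $c_3=0$, for the original signal and in $L_p$, if the network excites the $2s$-sparse directions. The regressors need not be sparse and the signal need not be bounded.
- Theorem 2 gives a bound of the same form in polynomial time with $O(d)$ adaptive variables, under a higher-order information condition and with a larger $d$.
- Theorem 3 concerns bounded $\phi$-mixing regressors and independent Gaussian noise. The best possible worst-case tracking error is of order $\sqrt\gamma$ if the condition of Theorem 1 holds, and is infinite otherwise.

Several ingredients are known. We use the compressed regressor as an instrumental variable (Söderström & Stoica, 1983) and average normal equations by consensus (Xiao, Boyd, & Lall, 2005). The order $2s$ is the classical threshold for uniqueness in static sparse recovery (Donoho & Elad, 2003). The second filter combines sketched gradients (Aghazadeh et al., 2018), an enlarged support (Jain, Tewari, & Kar, 2014), and the adaptive threshold studied by Wang et al. (2015).

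Section 2 describes the model and the filters, and Section 3 states and proves the results. Sections 4 and 5 contain examples and concluding remarks. Auxiliary facts are in the Appendix.

## 2. Problem formulation

### 2.1. Data model

The $n\ge2$ sensors form an undirected graph with a symmetric stochastic weight matrix $\mathcal A=(a_{ij})$. The Laplacian $\mathcal L=I-\mathcal A$ has its eigenvalues in $[0,2]$, and $\ell_2$ denotes the second smallest. Let $\Sigma_r$ be the set of vectors in $\mathbb R^m$ with at most $r$ nonzero entries. Sensor $i$ observes the regressor $\varphi_k^i\in\mathbb R^m$ and

$$
y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad k\ge1,\tag{2}
$$

where $v_k^i$ is noise, $\theta_k\in\Sigma_s$ for all $k\ge0$, and $2\le 2s\le m$.

### 2.2. Compressed consensus adaptive filters

Let $T=1/\mu$ be an integer, and divide time into windows $I_t=\{tT+1,\dots,(t+1)T\}$, $t\ge0$. During $I_t$ the sensors share a measurement matrix $M_t\in\mathbb R^{d\times m}$ and form $\psi_k^i=M_t\varphi_k^i$. The first filter multiplies (2) by $\psi_k^i$. This reduces the number of equations to $d$ and leaves the unknown uncompressed.

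**Algorithm 1 (Consensus on compressed normal equations).** At the start of $I_t$, sensor $i$ sets a $d\times(m+1)$ array $W^i$ to zero. For each $k\in I_t$ it updates

$$
W^i\leftarrow W^i+\mu\,\frac{\psi_k^i}{1+\|\varphi_k^i\|^2}\,\big[(\varphi_k^i)^T,\ y_k^i\big].
$$

During $I_{t+1}$, while the next array is being filled, it broadcasts one column $c^i$ of the finished array per step, in cyclic order, and updates

$$
c^i\leftarrow c^i-\tfrac12\sum_j a_{ij}(c^i-c^j).
$$

After $\lfloor T/(m+1)\rfloor$ sweeps, denote the result by $[A_t^i,\ z_t^i]$.

**Algorithm 2 (Reconstruction).** At the end of $I_{t+1}$, sensor $i$ computes

$$
\beta_t^i=\min\{\|A_t^iu\|:u\in\Sigma_{2s},\ \|u\|=1\}.
$$

If $\beta_t^i\ge\mu^4$, it *accepts* window $t$ and replaces its estimate by a minimizer of $\|A_t^ix-z_t^i\|$ over $x\in\Sigma_s$, with ties broken by a fixed order of the supports. Otherwise it *rejects* the window and keeps its estimate. The result is $\hat\theta_k^i$ for $k\in I_{t+2}$. For $k\le2T$ it uses an initial estimate $\hat\theta_0^i$.

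Introduce

$$
F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad
\xi_k^i=\frac{\varphi_k^iv_k^i}{1+\|\varphi_k^i\|^2},\qquad
G_t^i=\mu\sum_{k\in I_t}F_k^i,\qquad G_t=\frac1n\sum_iG_t^i,
$$

$$
w_t^i=\mu\sum_{k\in I_t}\{\xi_k^i+F_k^i(\theta_k-\theta_{tT})\},\qquad
(\pi_{ij})=(I-\mathcal L/2)^{\lfloor T/(m+1)\rfloor}.
$$

Then (2) gives the exact identities

$$
A_t^i=M_t\sum_j\pi_{ij}G_t^j,\qquad
z_t^i=A_t^i\theta_{tT}+M_t\sum_j\pi_{ij}w_t^j.\tag{3}
$$

Only noise and drift perturb this equation for $\theta_{tT}$.

The second filter stores only the compressed residual at its current estimate. For $K<m$, let $\mathcal S_K(z)\in\Sigma_K$ have entries $\operatorname{sgn}(z_l)(|z_l|-\tau)_+$, where $\tau$ is the $(K+1)$th largest of the $|z_l|$.

**Algorithm 3 (Compressed filter with feedback of the reconstruction).** Start from $x_0^i=\hat\theta_0^i\in\Sigma_K$. During $I_t$, sensor $i$ outputs $\hat\theta_k^i=x_t^i$, sends this sparse vector once to its neighbours, and accumulates

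$$
\zeta_t^i=\mu\sum_{k\in I_t}\frac{\psi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^Tx_t^i\big]\in\mathbb R^d.
$$

With a gain $\eta>0$, it then sets

$$
x_{t+1}^i=\mathcal S_K\Big(x_t^i+\eta M_t^T\zeta_t^i-\tfrac14\sum_ja_{ij}(x_t^i-x_t^j)\Big).\tag{4}
$$

### 2.3. Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The vector $u_J$ agrees with $u$ on the index set $J$ and is zero elsewhere, and $\|u\|_{(r)}=\max_{|J|\le r}\|u_J\|$. Constants $C$ are absolute, and constants $C_p$ depend only on $p$.

**Definition 1.** For a symmetric matrix $R$, let $\lambda^{(r)}(R)=\min\{u^TRu:u\in\Sigma_r,\ \|u\|=1\}$.

**Definition 2** (Guo, 1994). A random sequence $\{a_q,q\ge0\}$ in $[0,1]$ belongs to $S^0(\lambda)$, with constant $N\ge1$, if $\mathbb E\prod(1-a_q)\le N\lambda^l$ for every product over $l$ consecutive indices and every $l\ge1$.

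## 3. The main results

**Assumption 1.** The graph is connected.

For an integer $h\ge1$ and a filtration $\{\mathcal F_k\}$ to which $\varphi_k^i$ and $\theta_k$ are adapted, put

$$
X_q^i=\frac1h\sum_{k=qh+1}^{(q+1)h}F_k^i,\qquad R_q^i=\mathbb E[X_q^i\mid\mathcal F_{qh}],\qquad R_q=\frac1n\sum_iR_q^i.
$$

**Assumption 2** (*Sparse cooperative information condition of order $r$*). For some $h\ge1$ and $\lambda\in(0,1)$, the sequence $\{\lambda^{(r)}(R_q)\}$ belongs to $S^0(\lambda)$, with constant $N$.

**Remark 1.** The condition weakens as $r$ decreases. For $r=m$ it is, up to normalization, the condition of Xie and Guo (2018b). The compressed condition of Xie and Guo (2020) asks instead for excitation on the row space of $M$. It does not imply ours, and Example 1 shows that it does not make the signal identifiable.

Let $\mathcal H_t$ be the $\sigma$-algebra generated by the initial estimates, by $M_0,\dots,M_{t-1}$, and by all $\varphi_k^i,v_k^i,\theta_k$ with $k\le(t+1)T$.

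**Assumption 3.** The entries of $M_t$ are independent $\mathcal N(0,1/d)$ variables, and $M_t$ is independent of $\mathcal H_t$.

No estimate released up to the end of $I_t$ involves $M_t$. The regressors may therefore be generated by feedback from the estimates.

**Assumption 4.** For some $p\ge1$, we have $\varepsilon_0=\max_i\|\hat\theta_0^i-\theta_0\|_{L_{2p}}<\infty$, and for all $i$, $k\ge0$ and $l\ge1$,

$$
\|\xi_{k+1}^i+\dots+\xi_{k+l}^i\|_{L_{2p}}\le\sigma\sqrt l,\qquad
\|\theta_{k+l}-\theta_k\|_{L_{2p}}\le\gamma\sqrt l.
$$

This is the weak dependence assumption of Xie and Guo (2020), written for the uncompressed regressors and without their bound on $\theta_k$.

Put $\kappa=(1-\lambda)/8$. Since $\lambda^{(r)}(R_q)\le\operatorname{tr}R_q/m\le1/m$, Definition 2 forces $8\kappa\le1/m$. Let $L\in[1/m,1]$ be any number with $\|R_q^i\|\le L$ almost surely for all $i$ and $q$. The choice $L=1$ is always allowed.

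Throughout, $Q=T/h$ is an integer and

$$
\kappa T\ge80ph\log(enNT).\tag{5}
$$

In particular, $\kappa Q\ge80p$, $T\ge2m$ and $\kappa Q\ge\log m$. The combined level of noise and drift is

$$
\Delta=\sigma\sqrt\mu+L\frac{\gamma}{\sqrt\mu}+2p\gamma\sqrt h.\tag{6}
$$

It satisfies $\gamma\sqrt T\le\Delta/L\le\Delta/\kappa$. Finally, write $g_t=\lambda^{(r)}(G_t)\in[0,1/m]$.

**Lemma 1.** *Under Assumptions 2 and 4 and condition (5), the following hold.*

(a) *For a sum over any $l$ consecutive windows and $0\le a\le Q/2$, we have $\mathbb E\exp(-a\sum g_t)\le Ne^{-a\kappa l}$.*

(b) $P(\|G_t^i\|>4L\mid\mathcal F_{tT})\le me^{-2LQ}$.

(c) $\|w_t^i\|_{L_{2p}}\le\Delta$.

**Proof.** For $0\preceq X\preceq I$ we have $e^{-X}\preceq I-X/2$ and $e^X\preceq I+2X$. Also $\log B\preceq B-I$ for $B\succ0$.

(a) Let $X_q=n^{-1}\sum_iX_q^i$ and $\lambda_q=\lambda^{(r)}(R_q)$. Let $\omega_t$ be the largest eigenvalue of $\sum_q(R_q/2-X_q)$, summed over the $Q$ blocks of $I_t$. Since $\log\mathbb E[e^{-X_q}\mid\mathcal F_{qh}]\preceq-R_q/2$, Lemma A.1 gives $\mathbb E[e^{\omega_t}\mid\mathcal F_{tT}]\le m$. Testing on unit vectors of $\Sigma_r$ gives

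$$
Qg_t\ge\tfrac12\sum_q\lambda_q-\omega_t.
$$

Now sum over $l$ windows. As $\lambda_q\le1/2$, we have $e^{-2\lambda_q}\le1-\lambda_q$, so $\mathbb Ee^{-2\sum\lambda_q}\le Ne^{-8\kappa Ql}$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb Ee^{-\frac Q2\sum g_t}\le\big(\mathbb Ee^{-\frac12\sum\lambda_q}\big)^{1/2}m^{l/2}
\le Ne^{-\kappa Ql}m^{l/2}\le Ne^{-\kappa Ql/2}.
$$

Jensen's inequality extends this to smaller $a$.

(b) Since $\log\mathbb E[e^{X_q^i}\mid\mathcal F_{qh}]\preceq2LI$, Lemma A.1 gives $\mathbb E[e^{Q\|G_t^i\|}\mid\mathcal F_{tT}]\le me^{2LQ}$. Apply Markov's inequality.

(c) The noise contributes at most $\sigma\sqrt\mu$. For $k$ in block $q$, write $\theta_k-\theta_{tT}=(\theta_k-\theta_{qh})+u_q$, where $u_q=\theta_{qh}-\theta_{tT}$. The first part contributes at most $\gamma\sqrt h$. The second contributes

$$
\frac1Q\sum_qR_q^iu_q+\frac1Q\sum_q(X_q^i-R_q^i)u_q.
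$$

The first term has $L_{2p}$ norm at most $L\gamma\sqrt T$. The second is an average of $Q$ martingale differences, each of $L_{2p}$ norm at most $\gamma\sqrt T$. By Burkholder's inequality (see the Appendix), its norm is at most $(2p-1)\gamma\sqrt{T/Q}=(2p-1)\gamma\sqrt h$. ∎

We can now state the main theorem.

**Theorem 1.** *Let Assumptions 1–4 hold, with Assumption 2 of order $2s$. Suppose that (5) holds and that*

$$
d\ge\max\Big\{4s\log\frac{em}{2s},\,16p\Big\},\qquad
T\ge(m+1)\Big\lceil\frac{2\log(2n)}{\ell_2}\Big\rceil.\tag{7}
$$

*Then Algorithms 1 and 2 satisfy, for every sensor $i$ and all $k\ge0$,*

$$
\|\hat\theta_k^i-\theta_k\|_{L_p}\le C_pN\Big\{\frac1\kappa\Big(\sigma\sqrt\mu+L\frac\gamma{\sqrt\mu}+\gamma\sqrt h\Big)+\varepsilon_0e^{-\kappa\mu k/(8p)}\Big\}.\tag{8}
$$

**Proof.** Fix $i$, and write $\beta_t=\beta_t^i$ and $\epsilon=\mu^4$. By (5), $\epsilon\le(\kappa/80)^4$.

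*Step 1: compression preserves the information.* By (7),

$$
|\pi_{ij}-1/n|\le(1-\ell_2/2)^{\lfloor T/(m+1)\rfloor}\le1/(2n).
$$

Hence the $\mathcal H_t$-measurable matrix $B=\sum_j\pi_{ij}G_t^j$ satisfies $B\succeq G_t/2$. For a unit vector $u\in\Sigma_{2s}$, this gives $\|Bu\|\ge u^TBu\ge g_t/2$. By (3) and Lemma A.2,

$$
P(\beta_t\le x\mid\mathcal H_t)\le\min\{1,30x/g_t\}^{8p},\qquad x>0,\tag{9}
$$

where the minimum is $1$ if $g_t=0$. Integrating this tail gives $\mathbb E[\beta_t^{-4p}\mid\mathcal H_t]\le2(30/g_t)^{4p}$ when $g_t>0$.

By Lemma 1(a) with $a=Q/2$, and by (5),

$$
P(g_t\le\kappa/2)\le Ne^{-\kappa Q/4}\le\epsilon^{4p}.
$$

Therefore

$$
\mathbb E\max\{\beta_t,\epsilon\}^{-4p}\le2(60/\kappa)^{4p}+1\le(80/\kappa)^{4p}.\tag{10}
$$

*Step 2: accepted windows.* Let $\bar w_t=\sum_j\pi_{ij}w_t^j$, and let $x$ be the minimizer for an accepted window $t$. Both $x$ and $\theta_{tT}$ lie in $\Sigma_s$, so (3) gives

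$$
\beta_t\|x-\theta_{tT}\|\le\|A_t^ix-z_t^i\|+\|z_t^i-A_t^i\theta_{tT}\|\le2\|M_t\bar w_t\|.
$$

Thus $\|x-\theta_{tT}\|\le Z_t$, where $Z_t=2\|M_t\bar w_t\|/\max\{\beta_t,\epsilon\}$.

Given $\mathcal H_t$, the variable $\|M_t\bar w_t\|^2$ has the law of $\|\bar w_t\|^2\chi_d^2/d$, and $\|\chi_d^2/d\|_{L_p}\le1+2p/d\le9/8$. The matrix $(\pi_{ij})$ is stochastic, so Lemma 1(c) gives $\|M_t\bar w_t\|_{L_{2p}}\le5\Delta/4$. Hölder's inequality and (10) yield

$$
\|Z_t\|_{L_{4p/3}}\le200\Delta/\kappa.\tag{11}
$$

*Step 3: rejected windows.* Let $D_t$ be the indicator of $\{\beta_t<\epsilon\}$. By (10), $\mathbb ED_t\le(80\epsilon/\kappa)^{4p}\le\kappa^{12p}$.

For $a>0$ and $0\le g\le1$ we have $\min\{1,a/g\}\le e^{a-g}$. So (9) gives $\mathbb E[D_t\mid\mathcal H_t]\le e^{30\epsilon-g_t}$. Since $g_t$ is $\mathcal H_t$-measurable and $D_t$ is $\mathcal H_{t+1}$-measurable, successive conditioning gives $\mathbb E\prod D_te^{g_t-30\epsilon}\le1$ over any $l\ge1$ consecutive windows. By the Cauchy–Schwarz inequality and Lemma 1(a) with $a=1$,

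$$
\mathbb E\prod D_t\le\Big(\mathbb E\prod e^{30\epsilon-g_t}\Big)^{1/2}\le Ne^{-\kappa l/4}.\tag{12}
$$

The geometric mean of the two bounds gives

$$
\mathbb E\prod D_t\le N\kappa^{6p}e^{-\kappa l/8}.\tag{13}
$$

*Step 4: the tracking error.* For $k\le2T$ the error is at most $\varepsilon_0+\gamma\sqrt{2T}$, which satisfies (8). Let $k\in I_{t+2}$. For $0\le l\le t$, let $E_l$ be the event that $t-l$ is the last accepted window among $0,\dots,t$. Let $E_{t+1}$ be the event that none of them is accepted. Define

$$
V_l=Z_{t-l}+\|\theta_k-\theta_{(t-l)T}\|\quad(l\le t),\qquad V_{t+1}=\|\theta_k-\theta_0\|.
$$

Then

$$
\|\hat\theta_k^i-\theta_k\|\le\sum_{l=0}^{t+1}1_{E_l}V_l+1_{E_{t+1}}\|\hat\theta_0^i-\theta_0\|.
$$

By (11) and Assumption 4, $\|V_l\|_{L_{4p/3}}\le(200+\sqrt{l+3})\Delta/\kappa$. The events $E_l$ are disjoint, and $E_l$ entails $l$ consecutive rejections. Hölder's inequality and (13) give

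$$
\begin{aligned}
\mathbb E\Big(\sum_l1_{E_l}V_l\Big)^p&\le\sum_lP(E_l)^{1/4}\|V_l\|_{L_{4p/3}}^p\\
&\le C_pN\Big(\frac\Delta\kappa\Big)^p\Big(1+\kappa^{3p/2}\sum_{l\ge1}l^{p/2}e^{-\kappa l/32}\Big).
\end{aligned}
$$

The last sum is at most $C_p\kappa^{-1-p/2}$, so the bracket is bounded because $p\ge1$. By (12), the initial-error term has $L_p$ norm at most $N\varepsilon_0e^{-\kappa(t+1)/(8p)}$. Since $t+1\ge\mu k-2$, this proves (8). ∎

**Remark 2.** (i) As $h\le1/\mu$, the bound (8) has the form (1) with $c_3=0$. Without noise and drift, the error tends to zero exponentially. With $\mu$ of order $\gamma$, the limiting error is $O(\sqrt\gamma)$ as $\gamma\to0$. The dimension $d$ depends neither on the accuracy sought nor on the conditioning of the regressors. By comparison, Xie and Guo (2020) take $d\ge120s\log(m/s)/\delta^3$ to obtain an isometry constant $\delta$.

(ii) Since $m\le1/(8\kappa)$, conditions (5) and (7) hold once $T$ is of order $(ph+1/\ell_2)/\kappa$, up to logarithms. The graph enters only through these conditions.

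(iii) Messages have $d$ entries, as in the earlier filter. The arrays $W^i$ take storage of the same order as the measurement matrix, but they are larger than the earlier adaptive state. Algorithm 2 searches over supports, and sparse approximation is NP-hard in general (Natarajan, 1995). The next theorem avoids these two costs.

**Theorem 2.** *Let $c_0\ge1$ be the absolute constant of Lemma A.3. Let Assumptions 1–4 and (5) hold, with Assumption 2 of order $K+s$. Put*

$$
\eta=\frac1{16c_0^2L},\qquad\alpha=\frac{\ell_2\eta\kappa}{16},
$$

*and suppose that*

$$
8s/\alpha\le K\le m/3,\qquad d\ge3pK\log(em/K).\tag{14}
$$

*Then Algorithm 3 satisfies, for all $k\ge0$ and with $\Delta$ as in (6),*

$$
\Big\|\Big(\frac1n\sum_i\|\hat\theta_k^i-\theta_k\|^2\Big)^{1/2}\Big\|_{L_p}
\le CN\Big\{\frac{\Delta}{\ell_2\kappa}+\varepsilon_0e^{-\alpha\mu k/8}\Big\}.\tag{15}
$$

**Proof.** *Step 1: a scalar recursion.* Let $\tilde x_t^i=x_t^i-\theta_{tT}\in\Sigma_{K+s}$, and stack these vectors into $\tilde x_t$. We drop the index $t$ where possible. Put $\mathscr L=\mathcal L\otimes I_m$ and $f^i=G^i\tilde x^i$, and stack the $f^i$ into $f$. Then $\zeta^i=M(w^i-f^i)$, so the argument of $\mathcal S_K$ in (4) equals

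$$
\theta_{tT}+u^i+\eta M^TMw^i,\qquad u^i=\tilde x^i-\eta M^TMf^i-\tfrac14(\mathscr L\tilde x)^i.
$$

Let $J_i$ consist of the supports of $x_t^i$ and $\theta_{tT}$, together with the positions of the $K$ entries of this argument that are largest in modulus. Then $|J_i|\le3K$. Define

$$
U^2=\sum_i\|u_{J_i}^i\|^2,\qquad\rho_t=(1-s/K)^{-1/2}\,U/\|\tilde x\|,
$$

with $\rho_t=0$ if $\tilde x=0$. Lemma A.4 and the triangle inequality give

$$
\|\tilde x_{t+1}\|\le\rho_t\|\tilde x_t\|+b_t,\tag{16}
$$

where

$$
b_t=\sqrt2\,\eta\Big(\sum_i\|M^TMw^i\|_{(3K)}^2\Big)^{1/2}+\sqrt n\,\|\theta_{(t+1)T}-\theta_{tT}\|.
$$

By Lemmas A.3 and 1(c), $\|b_t\|_{L_{2p}}\le2\sqrt n\,\Delta/L$.

*Step 2: one window.* Let $\Gamma=\sum_i(\tilde x^i)^TG^i\tilde x^i$ and $\mathcal D=\tilde x^T\mathscr L\tilde x$. The set $J_i$ contains the support of $\tilde x^i$, and $\|\mathscr L\tilde x\|^2\le2\mathcal D$. Expanding the square therefore gives

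$$
U^2\le\|\tilde x\|^2-2\eta\Gamma-\tfrac14\mathcal D+Y,\tag{17}
$$

$$
Y=2\eta\sum_i\big|\langle M\tilde x^i,Mf^i\rangle-\langle\tilde x^i,f^i\rangle\big|+2\eta^2\sum_i\|M^TMf^i\|_{(3K)}^2.
$$

Write $[\,\cdot\,]$ for the $L_{2p}$ norm conditional on $\mathcal H_t$. Both $\tilde x$ and $f$ are $\mathcal H_t$-measurable, so Lemma A.3 gives

$$
[Y]\le2c_0\eta\sqrt{p/d}\,\|\tilde x\|\|f\|+2c_0^2\eta^2\|f\|^2\le\frac pd\|\tilde x\|^2+3c_0^2\eta^2\|f\|^2.
$$

Call the window *regular* if $\max_i\|G^i\|\le4L$. In that case $\|f\|^2\le4L\Gamma$ and $\eta\|G^i\|\le1/4$. The first three terms on the right of (17) then have a nonnegative sum, and Minkowski's inequality gives

$$
[U^2]\le(1+p/d)\|\tilde x\|^2-\eta\Gamma-\tfrac14\mathcal D.\tag{18}
$$

The average of the $\tilde x^i$ need not lie in $\Sigma_{K+s}$, so we use the vector $\tilde x^*$ among them that is closest to the average. Put $V=\sum_i\|\tilde x^i-\tilde x^*\|^2$. Then

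$$
V\le\frac{2\mathcal D}{\ell_2},\qquad
\eta\Gamma\ge\frac12\eta g_t\,n\|\tilde x^*\|^2-\frac V4,\qquad
\|\tilde x\|^2\le2(n\|\tilde x^*\|^2+V).
$$

Since $\ell_2/4\le1$ and $\eta g_t\le1/4$, it follows that

$$
\eta\Gamma+\frac{\mathcal D}4\ge\frac{\ell_2}4\Big(\frac12\eta g_t\,n\|\tilde x^*\|^2+\frac V4\Big)\ge\frac{\alpha g_t}{\kappa}\|\tilde x\|^2.\tag{19}
$$

On an irregular window, $\|f\|\le\|\tilde x\|$ and (17) give $[U^2]\le3L^{-2}\|\tilde x\|^2$. On every window, $\alpha g_t/\kappa\le1/128$ because $g_t\le1/m\le L$. By (14),

$$
(1-s/K)^{-1}e^{p/d}\le e^{2s/K+p/d}\le e^{\alpha/2}.
$$

Let $\chi_t$ be the indicator of an irregular window. Combining these facts with (18) and (19), we obtain $[\rho_t^2]\le\bar\rho_t^2$, where

$$
\bar\rho_t=\exp\Big(\frac\alpha4-\frac{\alpha g_t}{2\kappa}\Big)\Big(\frac2L\Big)^{\chi_t}.
$$

*Step 3: exponential stability.* Take products over $l$ consecutive windows. Since $\bar\rho_t$ is $\mathcal H_t$-measurable and $\rho_t$ is $\mathcal H_{t+1}$-measurable, successive conditioning gives $\|\prod\rho_t/\bar\rho_t\|_{L_{4p}}\le1$. Lemma 1(a), with $a=4p\alpha/\kappa\le Q/2$, gives

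$$
\Big\|\exp\Big(-\frac\alpha{2\kappa}\sum g_t\Big)\Big\|_{L_{8p}}\le Ne^{-\alpha l/2}.
$$

By Lemma 1(b), (5), and the inequalities $2/L\le T$ and $1/\alpha\le K\le T$,

$$
\mathbb E[(2/L)^{8p\chi_t}\mid\mathcal F_{tT}]\le1+T^{8p}nme^{-2LQ}\le1+1/T\le e^\alpha.
$$

Hence $\|\prod(2/L)^{\chi_t}\|_{L_{8p}}\le e^{\alpha l/8}$. Hölder's inequality now yields

$$
\Big\|\prod\rho_t\Big\|_{L_{2p}}\le Ne^{\alpha l/4-\alpha l/2+\alpha l/8}=Ne^{-\alpha l/8}.
$$

Iterating (16) and applying the Cauchy–Schwarz inequality to each term, we get

$$
\|\tilde x_t\|_{L_p}\le CN\sqrt n\,\Big\{\varepsilon_0e^{-\alpha t/8}+\frac\Delta{\alpha L}\Big\}.
$$

Here $\alpha L=\ell_2\kappa/(256c_0^2)$. For $k\in I_t$ we have $t\ge\mu k-1$ and $\|\theta_k-\theta_{tT}\|_{L_p}\le\Delta/\kappa$. This proves (15). ∎

**Remark 3.** Apart from the measurement matrix and received messages, a sensor running Algorithm 3 keeps one $d$-vector and one $K$-sparse vector. Decoding takes $O(dm)$ operations per window. The required $K$ is of order $sL/(\ell_2\kappa)$, so the theorem is useful when $L/(\ell_2\kappa)$ is moderate, as in Example 3. Theorem 1 has no such restriction.

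We finally show that the information condition of Theorem 1 is exact in the following setting.

**Assumption 5.** The regressors satisfy $\|\varphi_k^i\|\le1$, their law does not depend on the signal, and $\{\mathcal F_k\}$ is their natural filtration. They are $\phi$-mixing: $|P(E\mid\mathcal F_k)-P(E)|\le\phi(l)$ for every event $E$ determined by the regressors from time $k+l$ on, where $\phi(l)\to0$. The noises are independent $\mathcal N(0,\varsigma^2)$ variables with $\varsigma>0$, independent of the regressors.

Stationarity is not required, and deterministic regressors are included. Let $\mathcal P_\gamma$ be the set of deterministic sequences in $\Sigma_s$ with $\theta_0=0$ and $\|\theta_k-\theta_l\|\le\gamma\sqrt{|k-l|}$. Define

$$
\mathcal R(\gamma)=\limsup_{k\to\infty}\ \inf_{\hat\theta_k}\ \sup_{\theta\in\mathcal P_\gamma}\mathbb E\|\hat\theta_k-\theta_k\|.
$$

The infimum runs over all estimators, possibly randomized, that see the uncompressed data of the whole network up to time $k$.

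**Theorem 3.** *Let Assumptions 1 and 5 hold.*

(i) *If Assumption 2 of order $2s$ fails, then $\mathcal R(\gamma)=\infty$ for every $\gamma>0$.*

(ii) *If it holds, then $c\sqrt\gamma\le\mathcal R(\gamma)\le c'\sqrt\gamma$ for all sufficiently small $\gamma>0$, with $c,c'>0$ independent of $\gamma$. Algorithms 1 and 2 attain the upper bound at every sensor.*

**Proof.** We use Le Cam's two-point method. Fix $k\ge0$, $H\ge1$ and a unit vector $u\in\Sigma_{2s}$. Write $u=u_1-u_2$, where $u_1,u_2\in\Sigma_s$ have disjoint supports. The two paths $\theta_l^{(a)}=\gamma\sqrt{(l-k)_+}\,u_a$, $a=1,2$, lie in $\mathcal P_\gamma$, and they are $\gamma\sqrt H$ apart at time $k+H$. Put

$$
\mathcal I(k,H,u)=\sum_i\sum_{l=k+1}^{k+H}u^T\mathbb E[F_l^i]u.
$$

Since $\varphi_l^i(\varphi_l^i)^T\preceq2F_l^i$, the Kullback–Leibler divergence between the two laws of the data up to time $k+H$ is at most $\gamma^2H\,\mathcal I(k,H,u)/\varsigma^2$. Suppose that

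$$
\mathcal I(k,H,u)\le\iota_H:=\frac{\varsigma^2}{2\gamma^2H}.\tag{20}
$$

By Pinsker's inequality, the total variation distance is then at most $1/2$. So every estimator has mean error at least $\gamma\sqrt H/4$ at time $k+H$ on one of the two paths.

(i) Suppose that $\mathcal R(\gamma)<\infty$, and choose $H$ with $\gamma\sqrt H/4>\mathcal R(\gamma)$. Then there is $k_0$ such that (20) fails for all $k\ge k_0$ and all $u$. Let $h\ge2(k_0+H)$ be a multiple of $H$. Every block of length $h$ contains at least $h/(2H)$ disjoint intervals of length $H$ lying after $k_0$. Hence

$$
\lambda^{(2s)}(\mathbb ER_q)\ge\frac{\iota_H}{2nH}\quad\text{for all }q.
$$

Applying the mixing inequality to quadratic forms gives $\|R_q-\mathbb ER_q\|\le2h^{-1}\sum_{l=1}^h\phi(l)$ almost surely. For large $h$, therefore, $\lambda^{(2s)}(R_q)\ge\iota_H/(4nH)$ almost surely for all $q$. Thus Assumption 2 holds, with $N=1$.

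(ii) Since $\mathcal I(k,H,u)\le nH$, condition (20) holds for $H=\lfloor\varsigma/(\gamma\sqrt{2n})\rfloor$. This gives the lower bound. The $\xi_k^i$ are orthogonal in $k$, so Assumption 4 holds on $\mathcal P_\gamma$ with $p=1$ and $\sigma=\varsigma/2$. The choice $T=h\lceil1/\gamma\rceil$ meets the conditions on $T$ in (5) and (7) for small $\gamma$, and (8) gives the upper bound. ∎

## 4. Examples

The examples are worked analytically. We write $e_1,\dots,e_m$ for the coordinate vectors.

**Example 1 (The earlier hypotheses).** Let $M$ have rank $d<m$ and isometry constant $\delta=\delta_{4s}<1$. Let $J$ index $d$ linearly independent columns of $M$, and let every sensor cycle through the regressors $e_l$, $l\in J$. With zero noise and a constant signal, Assumptions 1–4 of Xie and Guo (2020) hold with $h=d$. For $l\notin J$, the signals $e_l$ and $-e_l$ produce the same data. Every estimator therefore has mean error at least $1=\|\theta\|$ on one of them.

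The same limitation appears in their constants, for any regressors. Their proof gives $c_3=3N'_{2p}M_{2p}^\Theta/\alpha_{2p}$, where $N'_{2p}\ge1$ and $M_{2p}^\Theta$ is the supremum of the $L_{2p}$ norms of the stacked signal. Moreover $\alpha_{2p}\le1-\lambda'$, where $\lambda'$ is the rate in their information condition. Their $d\times d$ information matrix has trace at most one, so $1-\lambda'\le1/d$.

The Gram matrix of any $d+1$ columns of $M$ is singular. Its diagonal entries are at least $1-\delta$, and its other entries are at most $\delta$ in modulus. Gershgorin's theorem gives $1-\delta\le d\delta$. Consequently

$$
c_3\frac\delta{1-\delta}\ge3M_{2p}^\Theta.
$$

For $d<m$, the bound (1) is thus never below the error of the zero estimate.

**Example 2 (Uniform coordinate sampling).** Let the regressors be independent and uniform on $\{e_1,\dots,e_m\}$. Assumption 2 holds at every order, with $h=N=1$, $\kappa=1/(16m)$ and $L=1/m$.

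The earlier filter is biased even here. Take a constant signal, zero noise, and a matrix $M$ with unit columns and $MM^T=(m/d)I$. The network average $\bar\zeta_k$ of its mean estimates obeys

$$
\bar\zeta_{k+1}=\bar\zeta_k+\frac{\mu}{2m}\Big(M\theta-\frac md\bar\zeta_k\Big).
$$

It converges to $(d/m)M\theta$ instead of $M\theta$. By Theorem 1, Algorithms 1 and 2 converge to $\theta$.

This design also tests the constants in (8). Let the noise be conditionally independent, with law $\mathcal N(0,m\sigma^2)$ when $\varphi_k^i=e_1$ and zero otherwise. Assumption 4 holds with $p=1$. With $T=\lceil m\sigma/\gamma\rceil$ and small $\gamma$, (8) gives a limiting error of at most $C\sqrt{m\sigma\gamma}$.

For the paths $0$ and $\gamma\sqrt{(l-k)_+}\,e_1$, the divergence up to time $k+H$ is at most $n\gamma^2H^2/(2m^2\sigma^2)$. Taking $H=\lfloor m\sigma/(\gamma\sqrt n)\rfloor$ gives a lower bound of order $n^{-1/4}\sqrt{m\sigma\gamma}$ for every estimator. For fixed $n$, the two bounds agree up to a constant.

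**Example 3 (Cooperation with singular information).** Split the coordinates into $n$ groups of size $m'=m/n\ge2$. At each step, sensor $i$ independently draws two distinct indices $a,b$ uniformly from group $i$ and uses $\varphi_k^i=(e_a-e_b)/\sqrt2$. No sensor can identify the signal alone. Every regressor is orthogonal to the all-ones vector, so the conditions of Xie and Guo (2018b) and Gan et al. (2026) fail.

With $h=1$ we have $R_q^i=P_i/(2(m'-1))$, where $P_i$ projects onto the zero-sum vectors supported on group $i$. For $r\le m'/2$,

$$
\lambda^{(r)}(R_q)\ge\frac{1-r/m'}{2n(m'-1)}\ge\frac1{4m}.
$$

We may take $N=1$, $\kappa=1/(32m)$ and $L=n/m$. Theorem 1 applies when $m\ge4ns$. Theorem 2 applies, with $K$ of order $ns/\ell_2$, when $m\ge Cn^2s/\ell_2$.

## 5. Concluding remarks

Using the compressed regressor as an instrument removes the compression term from the tracking bound. It requires excitation only of the $2s$-sparse directions and messages of length $O(s\log(m/s)+p)$. For bounded $\phi$-mixing regressors and independent Gaussian noise, no centralized estimator can work under less excitation or achieve a better order in $\gamma$.

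Two questions remain open. We do not know whether a filter with $O(d)$ adaptive variables can work under the condition of order $2s$ with constants polynomial in $1/\kappa$. We have also not determined the optimal dependence of the error on $L/\kappa$ and on the number of sensors.

## Appendix. Random matrices and thresholding

For Euclidean martingale differences $d_q$ and $p\ge1$, the inequality of Burkholder (1988), combined with Minkowski's, gives

$$
\Big\|\sum_q d_q\Big\|_{L_{2p}}\le(2p-1)\Big(\sum_q\|d_q\|_{L_{2p}}^2\Big)^{1/2}.
$$

**Lemma A.1** (Tropp, 2011, Lemma 2.1). *Let $Y_q$ and $V_q$ be bounded symmetric $m\times m$ matrices, measurable with respect to $\mathcal G_{q+1}$ and $\mathcal G_q$ respectively, for a filtration $\{\mathcal G_q\}$. If $\log\mathbb E[e^{Y_q}\mid\mathcal G_q]\preceq V_q$ for all $q$, then*

$$
\mathbb E\Big[\operatorname{tr}\exp\sum_{q=0}^{Q-1}(Y_q-V_q)\,\Big|\,\mathcal G_0\Big]\le m.
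$$

In the next two lemmas, $M\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries.

**Lemma A.2.** *Let $d$ satisfy (7), and let $B$ be a fixed $m\times m$ matrix with $\|Bu\|\ge g>0$ for all unit vectors $u\in\Sigma_{2s}$. Then, for $x>0$,*

$$
P\Big(\min_{u\in\Sigma_{2s},\,\|u\|=1}\|MBu\|\le x\Big)\le\min\{1,15x/g\}^{8p}.
$$

**Proof.** Put $d'=d-2s+1\ge d/2\ge8p$. For each support of size $2s$, its image under $B$ is a subspace of dimension $2s$. In an orthonormal basis of this subspace, $M$ is a $d\times2s$ matrix with independent $\mathcal N(0,1/d)$ entries. The least singular value of such a matrix is at most $y$ with probability at most $(edy/d')^{d'}$ (Halko, Martinsson, & Tropp, 2011, Proposition A.3). There are at most $(em/2s)^{2s}\le e^{d'}$ supports. The union bound with $y=x/g$ gives $(2e^2x/g)^{d'}$, and $2e^2<15$. ∎

**Lemma A.3.** *There is an absolute constant $c_0\ge1$ such that, if $3K\le m$ and $d\ge3pK\log(em/K)$, then for fixed $a,b\in\mathbb R^m$,*

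$$
\|\langle Ma,Mb\rangle-\langle a,b\rangle\|_{L_{2p}}\le c_0\sqrt{p/d}\,\|a\|\|b\|,\qquad
\big\|\,\|M^TMb\|_{(3K)}\big\|_{L_{4p}}\le c_0\|b\|.
$$

**Proof.** The first quantity is an average of $d$ independent centred products of two Gaussian variables. Bernstein's inequality bounds its norm by $C(\sqrt{p/d}+p/d)\|a\|\|b\|$, and $p\le d$.

For the second, $\|M^TMb\|_{(3K)}\le S\|Mb\|$, where $S$ is the largest norm of a submatrix of $3K$ columns. Each such norm exceeds $1+\sqrt{3K/d}+y$ with probability at most $e^{-dy^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). There are at most $e^d$ submatrices, so $P(S>2+y)\le e^{-dy^2/4}$ for $y\ge2$. As $d\ge p$, this gives $\|S\|_{L_{8p}}\le C$. Likewise $\|Mb\|_{L_{8p}}\le C\|b\|$, and Hölder's inequality finishes the proof. ∎

**Lemma A.4.** *Let $\theta\in\Sigma_s$. Let $J$ contain the support of $\theta$ and the positions of $K$ entries of $z$ that are largest in modulus. Then*

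$$
(1-s/K)\,\|\mathcal S_K(z)-\theta\|^2\le\|(z-\theta)_J\|^2.
$$

**Proof.** Put $x=\mathcal S_K(z)$, $f=x-\theta$ and $u=(z-x)_J$, so that $(z-\theta)_J=f+u$. Every entry of $u$ has modulus at most $\tau$, and at least $K$ entries have modulus $\tau$. Outside the support of $\theta$ we have $u_lf_l=u_lx_l\ge0$. Hence

$$
\|f+u\|^2\ge\|f\|^2-2\tau\sqrt s\,\|f\|+K\tau^2\ge(1-s/K)\|f\|^2.\qquad∎
$$
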